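# A Full-Newton Step Interior-Point Method for Weighted Quadratic Programming with an Iteration Bound Independent of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a feasible interior-point method for the weighted optimality conditions of a convex quadratic program in $n$ variables. From any strictly feasible primal-dual point, and for any weight vector $w>0$, it finds a strictly feasible point with $|x_is_i-w_i|\le\varepsilon w_i$ for all $i$. In exact real arithmetic it takes $O(n^{2.5}\log(n\kappa\chi)+n\log\log(1/\varepsilon))$ iterations, where $\kappa$ and $\chi$ are condition numbers determined by the constraint matrix and the Hessian. The bound does not involve the weights, the starting point, the right-hand side or the linear cost. If the Hessian is diagonal, the bound does not involve it either. The iteration count also never exceeds the order of the classical target-following bound. The method combines full-Newton steps with long steps that are read from a tableau.

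**Keywords:** convex quadratic programming; weighted center; full-Newton step; circuit imbalance

## 1. Introduction

Primal-dual interior-point methods reduce the duality gap in convex quadratic programming (CQP) by a constant factor in $O(\sqrt n)$ iterations, provided that they start near the central path [1]. Weighted methods allow any strictly feasible start $(x^0,s^0)$ and aim at points with prescribed products $xs=w$. These weighted centers also describe market equilibria, as Potra [2] showed.

Darvay [3] obtained a search direction for linear optimization (LO) by taking square roots in the centering equation. Rao, Su and Kheirfam [4] applied it to a weighted path for CQP. Their main theorem bounds the number of full-Newton steps by a multiple of
$$\Big(1+\frac{\|w\|}{\min x^0s^0}\Big)\log\frac{C}{\varepsilon},$$
where $C$ depends on $w$ and on the start. Target-following methods depend less strongly on the weights; see Atkinson and Vaidya [5], Mizuno [6] and Jansen et al. [7]. They reach the neighborhood of a weighted center in $O(\sqrt n\log(2\rho))$ steps, where $\rho$ is the ratio of the largest to the smallest entry of $(x^0s^0,w)$. This is the best general bound that we know for this task. It is unbounded as a function of the weights, even for a fixed program.

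For optimal solutions, bounds that depend only on the matrices are available. Vavasis and Ye [8] gave such an iteration bound for LO, and Dadush et al. [9] reduced it to $O(n^{2.5}\log n\log(n\kappa))$, where $\kappa$ is a circuit imbalance. Allamigeon et al. [10] proved a bound $2^{O(n)}$ for LO with no condition number. Strongly polynomial algorithms for general LO were announced in 2026; see [11]. Operation counts depending only on integer matrices were obtained for strictly convex quadratic programs by Granot and Skorin-Kapov [12], and for separable ones by Cui, Li and Miao [13]. All these results concern solutions that are rational functions of the data, which weighted centers generally are not.

Here we remove the weights from the iteration bound. Every weight vector is attained, to relative accuracy $\varepsilon$, in $O(n^{2.5}\log(n\kappa\chi)+n\log\log(1/\varepsilon))$ iterations. In particular, the stopping rule of [4] is met in a number of iterations independent of $w$, of $x^0s^0$ and of the tolerance. The new bound improves on target following when the weights vary over a wide range, and the same algorithm satisfies the target-following bound as well.

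Several ingredients are borrowed. The Newton step is that of [3,4], and the sequence of targets follows [5,7]. Dividing a path into a few curved parts and long simple parts is the idea of [8]. Lemma 5 adapts the max central path of [10] and its description by circuits [14]. The three growth rates used in our long step are familiar from degenerate complementarity problems [15]. The new parts are the long step and the treatment of pairs that have already reached their weights. We let these weights drift slightly, and we analyze the run against its own last iterate instead of a fixed path.

Section 2 states the problem and defines the condition numbers. Section 3 describes the two kinds of steps and the algorithm, which is analyzed in Section 4. The main theorem is proved in Section 5. Section 6 contains examples and lower bounds, and Section 7 concludes.

## 2. CQP and Its Weighted Centers

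Let $n\ge2$, let $A\in\mathbb R^{m\times n}$ have full row rank, and let $Q$ be symmetric positive semidefinite. We consider
$$\min\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\}$$
and its dual. The strictly feasible pairs form the set
$$\mathcal F^0=\{(x,s)>0:\ Ax=b,\ A^Ty+s-Qx=c\text{ for some }y\}.$$
Products, quotients and roots of vectors are componentwise. The all-ones vector is $e$, and $\omega\vee t$ has entries $\max\{\omega_i,t\}$. Logarithms are to base 2. We write $v=\sqrt{xs}$, and likewise $v'$ and $v^*$ for pairs $(x',s')$ and $(x^*,s^*)$. Computations use exact real arithmetic with square roots.

Given $(x^0,s^0)\in\mathcal F^0$, $w>0$ and $\varepsilon\in(0,1/4]$, the task is to find
$$(x,s)\in\mathcal F^0\quad\text{with}\quad |x_is_i-w_i|\le\varepsilon w_i\quad(i=1,\dots,n).\tag{1}$$
The unique point of $\mathcal F^0$ with $xs=w$ is the weighted center $(x(w),s(w))$.

The feasible directions form the $n$-dimensional space
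$$W=\{(\Delta x,\Delta s):\ A\Delta x=0,\ \Delta s-Q\Delta x\in\operatorname{range}A^T\}.$$
On $W$ we have $\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$. Hence, for $(x,s)>0$ and any $r$, the Newton system
$$(\Delta x,\Delta s)\in W,\qquad \frac{\Delta x}{x}+\frac{\Delta s}{s}=r\tag{2}$$
has exactly one solution. We also use the following identity for positive numbers:
$$(x_i'-x_i)(s_i'-s_i)=(v_i'-v_i)^2-\Big(\sqrt{x_i's_i}-\sqrt{x_is_i'}\Big)^2.\tag{3}$$

To define the condition numbers, fix a factorization
$$Q=B^THB,\qquad B\in\mathbb R^{p\times n},\qquad H\text{ symmetric with eigenvalues in }[1,\chi].\tag{4}$$
One with $p\le n$ and $\chi=1$ always exists. Put $N=n+p$ and
$$V=\{(h,Bh):Ah=0\}\subseteq\mathbb R^N.$$
A *circuit* is a nonzero vector of $V$ with inclusion-minimal support. Every $g\in V$ is a sum of at most $N$ circuits whose nonzero entries have the signs of the corresponding entries of $g$ [16, Lemma 2.1].

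Let $\kappa\ge1$ be any number for which there are $D_1,\dots,D_N>0$ with
$$|g_j|/D_j\le\kappa\,|g_l|/D_l\quad\text{for all circuits }g\text{ and all }j,l\in\operatorname{supp}g.\tag{5}$$
Thus $\kappa$ bounds the circuit imbalance of $V$ after a rescaling, as in [9]. The bounds in the abstract and the introduction refer to a factorization with $p\le n$. The algorithm uses neither the factorization nor $\kappa$ and $\chi$.

## 3. Search Directions and Algorithm

The *Newton step toward* a vector $\omega>0$ is the full step along the solution of (2) with $r=2(\omega-v)/v$. This is the square-root direction of [3,4] for the weights $\omega^2$.

The algorithm keeps a vector $\omega>0$ and a *level* $t\ge\min\omega$ such that
$$\|xs-(\omega\vee t)^2\|_1\le t^2/4.\tag{6}$$
It first raises the level until all targets are equal (the *ascent*). It then lowers the level toward $\min\sqrt w$ (the *descent*). A *long step* multiplies $t$ by a factor $\sigma$ that may be very large or very small. It is built from the following objects.

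**Exponents.** Let $I=\{i:\omega_i\le t\}$ and
$$Y=\Big\{\Big(\frac{\Delta x_I}{x_I},\frac{\Delta s_I}{s_I}\Big):\ (\Delta x,\Delta s)\in W,\ \ \frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=0\ \ (i\notin I)\Big\}.\tag{7}$$
By (2), $\dim Y=|I|$, and each element of $Y$ comes from exactly one direction. Compute the element $d=(d^x,d^s)\in Y$ with $d^x+d^s=2e$. Round each entry of $d^x$ to a nearest element of $\{0,1,2\}$ to obtain $a^x$, and put $a=(a^x,2e-a^x)$.

**Tableau.** Split the $2|I|$ coordinates into sets $\mathcal B$ and $\mathcal N$ such that
$$Y=\Big\{z:\ z_j=\sum_{l\in\mathcal N}M_{jl}z_l\ \ (j\in\mathcal B)\Big\},\qquad|M_{jl}|\le2.$$
This takes $O(n^3\log n)$ operations by the exchange method of [17]. Indeed, pivoted Gram–Schmidt on the rows of a basis matrix of $Y$ selects a determinant within a factor $n!$ of the largest. Each pivot on an entry of modulus above 2 then at least doubles its modulus.

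Add a column $0$ with $M_{j0}=1-\sum_{l\in\mathcal N}M_{jl}$ and $a_0=0$, so that every row sums to 1. An entry $M_{jl}$, $l\in\mathcal N\cup\{0\}$, is a *cross entry* if $a_j\ne a_l$.

**The long step.** For $\sigma>0$ put
$$z_l=\sigma^{a_l}\quad(l\in\mathcal N),\qquad z_j=\sum_{l\in\mathcal N\cup\{0\}}M_{jl}\sigma^{a_l}\quad(j\in\mathcal B).$$
Then $z-e\in Y$. The long step is the full step along the corresponding direction in (7).

Let $\eta=1/(100n^2)$. Put $F=\emptyset$ in the ascent and $F=\{i:t\le\eta\varepsilon\omega_i\}$ in the descent. We call $\sigma$ *admissible* if
$$|M_{jl}|\max\{1,\sigma^{a_l-a_j}\}\le\eta\quad\text{for all cross entries}\tag{8}$$
and if, with $t_{\rm end}$ the final level of the phase,
$$\begin{array}{llll}\text{ascent:}&\sigma\ge2,&\sigma t\le t_{\rm end},&\sigma t\le\eta\omega_i\ \ (i\notin I);\\ \text{descent:}&\sigma\le\frac12,&\sigma t\ge\omega_i\ \ (i\in I),&t\le\eta\sigma\omega_i\ \ (i\notin I\cup F).\end{array}\tag{9}$$
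The admissible factors form a compact interval, possibly empty. Its endpoints are explicit, so no line search is needed.

**Algorithm.**

> **Input:** $A$, $Q$, $(x,s)=(x^0,s^0)\in\mathcal F^0$, $w>0$, $\varepsilon\in(0,1/4]$.
>
> 1. *Ascent.* Set $\omega=\sqrt{x^0s^0}$, $t=\min\omega$ and $t_{\rm end}=\max\{\|\omega\|_\infty,\|\sqrt w\|_\infty\}$. Perform rounds until $t=t_{\rm end}$.
> 2. *Descent.* Set $\omega=\sqrt w$ and $t_{\rm end}=\min\omega$. Perform rounds until $t=t_{\rm end}$.
> 3. While $\|xs-\omega^2\|_1>\varepsilon t^2/2$, take a Newton step toward $\omega$.
>
> **Round.** Compute $I$, $F$, $a$ and $M$.
>
> - If an admissible $\sigma$ exists, choose the largest one in the ascent and the smallest one in the descent. Take the long step to $(x',s')$. Reset $\omega_i:=v_i'$ for $i\in F$, set $t:=\sigma t$, and take a Newton step toward $\omega\vee t$.
> - Otherwise, repeat $\lceil6\sqrt n\rceil$ times: move $t$ toward $t_{\rm end}$ by $\min\{t/(6\sqrt n),|t-t_{\rm end}|\}$, and take a Newton step toward $\omega\vee t$.

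An *iteration* is a Newton step or a long step. A Newton step costs $O(n^3)$ operations, and each round needs $O(n^3\log n)$ further operations.

## 4. Analysis of the Algorithm

The first lemma is essentially contained in [4]. We need its error estimate in the $\ell_1$-norm.

**Lemma 1.** *Let $(x,s)\in\mathcal F^0$ and $\|\omega-v\|<\min\omega$. The Newton step toward $\omega$ gives $(x',s')\in\mathcal F^0$ with*
$$\|\omega^2-x's'\|_1\le\|\omega-v\|^2,\qquad\|\omega-v'\|\le\|\omega-v\|^2/\min\omega.$$

**Proof.** Put $d_x=v\Delta x/x$, $d_s=v\Delta s/s$, $p_v=d_x+d_s=2(\omega-v)$ and $q_v=d_x-d_s$. Since $d_x^Td_s\ge0$, we have $\|q_v\|\le\|p_v\|<2\min\omega$. For $\alpha\in[0,1]$,
$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)v^2+\alpha\Big(\omega^2-(1-\alpha)\frac{p_v^2}4-\alpha\frac{q_v^2}4\Big)>0.$$
So the step is strictly feasible, and $\omega^2-x's'=q_v^2/4$. This gives the first estimate. The second follows from $|\omega_i-v_i'|\le|\omega_i^2-x_i's_i'|/\omega_i$. □

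We next show that an admissible long step lands close to the new target.

**Lemma 2.** *Assume (6) and let $\sigma$ be admissible. Put $t'=\sigma t$ and $T=\max\{t,t'\}$. The long step gives $(x',s')\in\mathcal F^0$, and $|z_j\sigma^{-a_j}-1|\le2n\eta\le0.01$ for all $j$. For $i\notin I$ we have $x_i'=(1+\xi_i)x_i$ and $s_i'=(1-\xi_i)s_i$, where, before the reset,*
$$|\xi_i|\le\sqrt{3n}\,T/\omega_i,\qquad\sum_{i\notin I}|x_i's_i'-\omega_i^2|\le3nT^2.\tag{10}$$
*After the reset, $\|v'-\omega\vee t'\|\le t'/2$.*

**Proof.** The rows of $M$ sum to 1, so for $j\in\mathcal B$,
$$z_j\sigma^{-a_j}-1=\sum_lM_{jl}(\sigma^{a_l-a_j}-1).$$
Only cross entries contribute, each at most $\eta$ by (8). This proves the bound on $z$, and hence $x_I',s_I'>0$.

The two exponents of a pair sum to 2, so $|v_i'-\sigma v_i|\le2n\eta\sigma v_i$ for $i\in I$. By (6), $\|v_I-te\|\le t/4$ and $v_i\le1.12t$ on $I$. Therefore $\|v_I'-t'e\|\le0.27t'$.

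For $i\notin I$, the form of $x_i'$ and $s_i'$ follows from (7). By $\Delta x^T\Delta s\ge0$ and (3),
$$\sum_{i\notin I}v_i^2\xi_i^2\le\sum_{i\in I}\Delta x_i\Delta s_i\le\sum_{i\in I}(v_i'-v_i)^2\le2nT^2.$$
Since $v_i^2\ge\frac34\omega_i^2$ and $x_i's_i'=v_i^2(1-\xi_i^2)$, this and (6) give (10). By (9) and the definition of $F$, we have $T\le\eta\omega_i$ for all $i\notin I$. Thus $|\xi_i|<0.01$, and the step is strictly feasible.

The new target is $t'$ on $I$ and $\omega_i$ outside $I$. On $F$ the reset makes the error zero. For $i\notin I\cup F$, (9) gives $T^2/\omega_i\le\eta t'$. By (10), the errors $|v_i'-\omega_i|$ at these indices sum to at most $3n\eta t'\le0.02t'$. □

Each phase has a *reference point* $(x^*,s^*)$. For the ascent it is the first iterate of the phase, and for the descent it is the last.

**Lemma 3.** *All iterates are strictly feasible, and (6) holds before and after each round. Each round changes $t$ by a factor of at least 2 or ends its phase. Step 3 takes $O(\log\log(1/\varepsilon))$ iterations, and the output satisfies (1). Throughout each phase,*
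$$\omega/2\le v^*\le2\omega,\qquad\|\omega^2-x^*s^*\|_1\le5nt^2.\tag{11}$$

**Proof.** Initially $\omega\vee t=v$. At the change of phase the target $te$ is unchanged. By Lemma 1, a Newton step establishes (6) whenever $\|v-\omega\vee t\|\le t/2$. After a long step, this condition holds by Lemma 2. After a short move from $t$ to $t'$, it holds because
$$\|v-\omega\vee t'\|\le t/4+t/6\le t'/2.$$
A sequence of $\lceil6\sqrt n\rceil$ short moves changes $t$ by a factor of at least 2 unless it reaches $t_{\rm end}$. Hence both phases terminate.

In the ascent, $\omega=v^*$. In the descent, (10) shows that all resets from level $t$ onward change $\omega^2$ by at most
$$3nt^2(1+\tfrac14+\tfrac1{16}+\cdots)=4nt^2$$
in the $\ell_1$-norm. The first reset of an index $i$ occurs in a round that starts at a level $t\le\eta\varepsilon\sqrt{w_i}$. Hence $|\omega_i^2-w_i|\le\varepsilon w_i/100$ at all times. Together with (6) at the last iterate, these two estimates give (11).

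At the end of the descent, $t=\min\omega=\min\sqrt w$ and $\|v-\omega\|/t\le1/4$. By Lemma 1, each further Newton step at least squares this quotient, which bounds the length of Step 3. At termination, $|x_is_i-w_i|\le\varepsilon t^2/2+\varepsilon w_i/100\le\varepsilon w_i$. □

It remains to show that long steps are available at most levels. Fix a phase and its reference point.

We write $P\lesssim P'$ if $P\le(N\chi)^CP'$ for an absolute constant $C$, and $P\asymp P'$ if also $P'\lesssim P$. Put $\zeta=(N\chi)^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. No implied constant below depends on $C_0$. We may therefore choose $C_0$ so that each of the finitely many estimates $P\lesssim\zeta$ implies $P\le\eta/4$. In particular, $\zeta\le\eta/4$.

To each coordinate of $V$ attach a set of monomials in $t$:
$$\mathcal C_i=\{x_i^*,\ \ tx_i^*/v_i^*,\ \ t^2/s_i^*\}\quad(i\le n),\qquad\mathcal C_j=\{t\}\quad(j>n).$$
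Let $\mathcal R_{jj}=\{1\}$. For $j\ne l$, let $\mathcal R_{jl}$ be the set of ratios $|g_j/g_l|$ over circuits with $g_jg_l\ne0$. Put
$$\mathcal M_j=\{\beta\gamma:\ 1\le l\le N,\ \beta\in\mathcal R_{jl},\ \gamma\in\mathcal C_l\}.$$
A level $t$ is *regular* if
$$\beta\mu'(t)/\mu(t)\notin[\zeta,1/\zeta]\tag{12}$$
for all $j,l$, all $\beta\in\mathcal R_{jl}$, and all $\mu\in\mathcal M_j$, $\mu'\in\mathcal M_l$ of different degrees. A *regular interval* is an interval of regular levels.

**Lemma 4.** *On the axis of $\log t$, the irregular levels are covered by at most $9N^2$ intervals of length $O(\log(N\kappa\chi))$. They are also covered by $2^{O(N)}$ intervals of length $O(\log(N\chi))$.*

**Proof.** By (5), each element of $\mathcal R_{jl}$ is within a factor $\kappa$ of $D_j/D_l$. So the quotient in (12) is within a factor $\kappa^3$ of $(\gamma'/D_{l'})/(\gamma/D_{j'})$, for some $\gamma\in\mathcal C_{j'}$ and $\gamma'\in\mathcal C_{l'}$ of different degrees. There are at most $9N^2$ such expressions, each a nonzero integer power of $t$ times a constant. Each lies in $[\zeta/\kappa^3,\kappa^3/\zeta]$ only on an interval of $\log t$ of length at most $2\log(\kappa^3/\zeta)$.

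For the second claim, there are at most $2^N$ circuits up to scaling. Hence (12) involves $2^{O(N)}$ quotients, and each excludes an interval of length at most $2\log(1/\zeta)$. □

One of the quotients in (12) is $v_i^*/t$. At a regular level the set $I=\{i:v_i^*<t\}$ therefore satisfies
$$v_i^*<\zeta t\quad(i\in I),\qquad t<\zeta v_i^*\quad(i\notin I).\tag{13}$$
This set is constant on a regular interval. By (11), it is the set $I$ used by the algorithm.

Call $(x,s)\in\mathcal F^0$ *adapted to $t$* if
$$t/2\le v_i\le2t\quad(i\in I),\qquad|v_i-v_i^*|\le8n\zeta t\quad(i\notin I).$$
For such a point define the scales $\pi_i=tx_i/v_i$ for $i\le n$, and $\pi_j=t$ for $j>n$. The next lemma shows that they behave like monomials.

**Lemma 5.** *For each regular interval $J$ there are $\mu_j\in\mathcal M_j$, $1\le j\le N$, with $\deg\mu_j=1$ for $j\notin I$, such that the following holds. If $t\in J$ and $(x,s)$ is adapted to $t$, then $\pi_j\asymp\mu_j(t)$ for all $j$. Moreover, with $h=x-x^*$ and $k=s-s^*$,*
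$$\|Bh\|\lesssim t,\qquad x_is_i^*+x_i^*s_i\lesssim t^2\ \ (i\in I),\qquad\frac{|h_i|}{x_i^*}+\frac{|k_i|}{s_i^*}\lesssim\frac t{v_i^*}\ \ (i\notin I).\tag{14}$$

**Proof.** Summing (3) gives
$$h^TQh+\sum_i\Big(\sqrt{x_is_i^*}-\sqrt{x_i^*s_i}\Big)^2=\|v-v^*\|^2\le4nt^2.\tag{15}$$
This bounds $\|Bh\|$. It also shows that both roots in the $i$th term are within $2\sqrt n\,t$ of their geometric mean $\sqrt{v_iv_i^*}$. For $i\in I$ this mean is at most $2t$. For $i\notin I$ it is within $t$ of $v_i^*$, so $\sqrt{x_i/x_i^*}$ and $\sqrt{s_i/s_i^*}$ are within $3\sqrt n\,t/v_i^*\le1/2$ of 1. This proves (14).

Define $\gamma_i^-=x_i^*$ and $\gamma_i^+=t^2/s_i^*$ for $i\in I$. For every other $j\le N$, let $\gamma_j^-=\gamma_j^+=\mu_j$ be the member of $\mathcal C_j$ of degree 1. For these $j$, the estimates above give $\pi_j\asymp\mu_j(t)$. Put
$$\mathcal P=\{g\in V:-\gamma^-\le g\le\gamma^+\},\qquad X_i=x_i^*+\max_{g\in\mathcal P}g_i\quad(i\in I).$$

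We claim that $x_i\asymp X_i$. By (14), $(h,Bh)/\Gamma\in\mathcal P$ for some $1\le\Gamma\lesssim1$, so $X_i\ge x_i/\Gamma$. Conversely, let $g=(\bar g,B\bar g)\in\mathcal P$. Since $k^T\bar g=h^TQ\bar g$, (14) gives
$$\sum_{i\in I}s_i(x_i^*+g_i)=\sum_{i\in I}(s_ix_i^*+s_i^*g_i)-\sum_{i\le n,\ i\notin I}k_ig_i+(Bh)^THB\bar g\lesssim t^2.$$
The terms on the left are nonnegative, and $s_i\ge t^2/(4x_i)$. Hence $X_i\lesssim x_i$.

Now define, for $i\in I$,
$$\mu_i=\max\Big\{x_i^*,\ \max_{g\text{ circuit},\ g_i>0}\ \ \min_{l\in\operatorname{supp}g}\Big|\frac{g_i}{g_l}\Big|\,\gamma_l^{\operatorname{sign}g_l}\Big\}.$$
The inner minimum is the $i$th entry of the largest multiple of $g$ in $\mathcal P$. Every point of $\mathcal P$ is a sum of at most $N$ circuits lying in $\mathcal P$. Thus $\mu_i\le X_i\le(N+1)\mu_i$, and so $\pi_i\asymp x_i\asymp\mu_i(t)$.

All monomials in the definition of $\mu_i$ belong to $\mathcal M_i$. By (12), their order does not change on $J$. Hence $\mu_i$ equals one fixed member of $\mathcal M_i$ throughout $J$. □

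Put $\alpha_j=\deg\mu_j$ and $a^\circ=(\alpha_I,2e-\alpha_I)$. We show that coordinates with different exponents are almost uncoupled. The statement allows a small change in the equations (7), because we will also apply it at the end of a long step.

**Lemma 6.** *Let $t\in J$ and let $(x,s)$ be adapted to $t$. Define $Y$ as in (7), but with the equations*
$$\lambda_i\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=0,\qquad|\lambda_i-1|\le8n\zeta\quad(i\notin I).$$
*Then $\operatorname{dist}(a^\circ,Y)\lesssim\zeta$. In any tableau of $Y$ with $|M_{jl}|\le3$ for $l\in\mathcal N$, every cross entry with respect to $a^\circ$ has modulus at most $\eta/4$.*

**Proof.** Let $\hat V=\{g/\pi:g\in V\}$ and $Z=\hat V\times\hat V^\perp$. For $u=(\phi,\psi)\in\mathbb R^{2N}$, give $\phi_j$ the type $\alpha_j$ and $\psi_j$ the type $2-\alpha_j$. Let $\Pi_\nu$ keep the coordinates of type $\nu\in\{0,1,2\}$ and set the others to zero.

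*Step 1: $Z$ almost splits by type.* A maximum-volume choice of free coordinates gives a partition $\mathcal B',\mathcal N'$ with
$$\hat V=\{\phi:\phi_{\mathcal B'}=S\phi_{\mathcal N'}\},\qquad\hat V^\perp=\{\psi:\psi_{\mathcal N'}=-S^T\psi_{\mathcal B'}\},\qquad|S_{jl}|\le1.$$
Each column of $S$ describes a circuit. So a nonzero entry satisfies
$$|S_{jl}|=\beta\pi_l/\pi_j\asymp\beta\mu_l(t)/\mu_j(t)$$
for some $\beta\in\mathcal R_{jl}$. If $\alpha_j\ne\alpha_l$, then (12) and $|S_{jl}|\le1$ force $|S_{jl}|\lesssim\zeta$. For $u\in Z$, the vector $\Pi_\nu u$ violates the defining equations of $Z$ only through such entries. Hence
$$\operatorname{dist}(\Pi_\nu u,Z)\lesssim\zeta\|u\|\qquad(u\in Z).\tag{16}$$

*Step 2: passage to $Y$.* Let $G$ be block diagonal, with entries 1 on $I$, entries $\lambda_i$ at the other indices $i\le n$, and last block $H$. Its eigenvalues lie in $[1/2,2\chi]$. Let $R(u)$ be $\psi+G\phi$ with the entries in $I$ replaced by zero, and put
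$$\Theta u=(t\phi_I/v_I,\ t\psi_I/v_I).$$
A direction $(\Delta x,\Delta s)\in W$ gives the following element of $Z$:
$$\phi=\Big(\frac vt\frac{\Delta x}x,\ \frac{B\Delta x}t\Big),\qquad\psi=\Big(\frac vt\frac{\Delta s}s,\ -\frac{HB\Delta x}t\Big).\tag{17}$$
The directions that define $Y$ correspond exactly to the elements of $Z$ with $R(u)=0$. Thus $Y=\{\Theta u:u\in Z,\ R(u)=0\}$.

On $Z$ we have $\frac12\|\phi\|^2\le\phi^T(\psi+G\phi)$, so $u\mapsto\psi+G\phi$ is a bijection from $Z$ onto $\mathbb R^N$. Given $u\in Z$, let $u'=(\phi',\psi')$ be the preimage of $R(u)$. Then $\|\phi'\|\le2\|R(u)\|$, $\psi_I'=-\phi_I'$ and $R(u-u')=0$. Therefore $\operatorname{dist}(\Theta u,Y)\lesssim\|R(u)\|$.

All coordinates outside $I$ have type 1, so $R(\Pi_\nu u)$ is $R(u)$ or 0. Apply the last estimate to a point of $Z$ nearest to $\Pi_\nu u$. With (16), this gives
$$\operatorname{dist}(\Pi_\nu\Theta u,Y)\lesssim\|R(u)\|+\zeta\|u\|\qquad(u\in Z),\tag{18}$$
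where $\Pi_\nu$ acts on $\mathbb R^{2|I|}$ according to $a^\circ$.

*Step 3: two applications.* If $u\in Z$ and $R(u)=0$, then $\phi^T\psi=0$ gives $\phi^TG\phi=\|\phi_I\|^2+\phi_I^T\psi_I$. Hence $\|u\|\lesssim\|\Theta u\|$, and (18) yields
$$\operatorname{dist}(\Pi_\nu f,Y)\lesssim\zeta\|f\|\qquad(f\in Y).\tag{19}$$

Next let $u$ be given by (17) for the direction $(h,k)$ of Lemma 5. By (14), $\|u\|\lesssim1$. For $i\le n$ outside $I$,
$$\phi_i+\psi_i=\frac{v_i^2-(v_i^*)^2+h_ik_i}{tv_i}.$$
This has modulus $\lesssim\zeta$ by adaptedness, (13) and (14). Since $|\lambda_i-1|\lesssim\zeta$, we get $\|R(u)\|\lesssim\zeta$. Also
$$\Theta u=e-(x_I^*/x_I,\ s_I^*/s_I),\qquad\frac{x_i^*}{x_i}\asymp\frac{x_i^*}{\mu_i(t)},\qquad\frac{s_i^*}{s_i}\asymp\frac{\mu_i(t)}{t^2/s_i^*}.$$
Both quotients are $\lesssim1$ by (14). By (12), the first is then $\lesssim\zeta$ if $\alpha_i\ne0$, and the second is $\lesssim\zeta$ if $\alpha_i\ne2$. So (18) gives
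$$\operatorname{dist}(\Pi_\nu e,Y)\lesssim\zeta\qquad(\nu=1,2).\tag{20}$$
Since $a^\circ=\Pi_1e+2\Pi_2e$, the first assertion follows.

*Step 4: the cross entries.* Fix $j\in\mathcal B$ and put $\nu=a_j^\circ$. The functional $L(f)=f_j-\sum_{l\in\mathcal N}M_{jl}f_l$ vanishes on $Y$ and has norm $\lesssim1$.

Let $l\in\mathcal N$ have $a_l^\circ\ne\nu$. Take $f\in Y$ with $f_l=1$ and all other entries in $\mathcal N$ zero. Then $M_{jl}=L(\Pi_\nu f)$, so $|M_{jl}|\lesssim\zeta$ by (19).

Finally, $M_{j0}$ is a cross entry only if $\nu\ne0$. In that case
$$L(\Pi_\nu e)=M_{j0}+\sum_{l\in\mathcal N,\ a_l^\circ\ne\nu}M_{jl},$$
and (20) gives $|M_{j0}|\lesssim\zeta$. □

## 5. Iteration Bound

We first show that one round crosses a regular interval, unless it is held back by the accuracy required of some weight.

**Lemma 7.** *Suppose that a round starts at a level $t$ in a regular interval $J$ and is not the last of its phase. Then it takes a long step, to a level $t'$. Either $t'\notin J$, or the phase is the descent and*
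$$t'<\frac{t^2}{\zeta v_i^*}\quad\text{for some }i\notin I\cup F.\tag{21}$$

**Proof.** By (6) and (11), $|v_i^2-(v_i^*)^2|\le8nt^2$ for $i\notin I$. With (6) and (13), this shows that the current point is adapted to $t$. We apply Lemma 6 with all $\lambda_i=1$.

Every $f\in Y$ satisfies $\sum_{i\in I}v_i^2f_i^xf_i^s\ge0$, and hence $\|f\|\lesssim\|f^x+f^s\|$. Apply this to the difference between $d$ and a point of $Y$ nearest to $a^\circ$. It gives $\|d-a^\circ\|\lesssim\zeta$, so the algorithm computes $a=a^\circ$.

All cross entries therefore have modulus at most $\eta/4$. By (11) and (13), the factor $1/2$ is admissible in the descent. In the ascent, $2t\le t_{\rm end}$ because the round is not the last, and the factor 2 is admissible. So a long step is taken.

Suppose that $t'\in J$ and, in the descent, that (21) fails. By (11) and (13), all conditions in (9) are then strict, except possibly $\sigma\ge2$ or $\sigma\le1/2$. Since $\sigma$ was chosen extreme, some cross entry satisfies
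$$|M_{jl}|\sigma^{a_l-a_j}=\eta.\tag{22}$$

We check that the point $(x',s')$ reached by the long step is adapted to $t'$. On $I$ this follows from Lemma 2. For $i\in F$, (11) after the reset gives $|(v_i')^2-(v_i^*)^2|\le5n(t')^2$. For $i\notin I\cup F$, (10) and (11) bound the same difference by $8nT^2$. Here $T^2\le\zeta v_i^*t'$, by (13) in the ascent and by the failure of (21) in the descent. In all cases $|v_i'-v_i^*|\le8n\zeta t'$.

The space $Y'=\{f/z:f\in Y\}$ is the space of Lemma 6 at $(x',s')$, with $\lambda_i=(1+\xi_i)/(1-\xi_i)$. By (10), (11) and (13), $|\xi_i|\le2\sqrt{3n}\,\zeta$, so $|\lambda_i-1|\le8n\zeta$.

With $z_0=1$, the tableau of $Y'$ has entries $M_{jl}'=M_{jl}z_l/z_j$. By (8) and Lemma 2, $|M_{jl}'|\le3$ for $l\in\mathcal N$. Lemma 6 now bounds all its cross entries by $\eta/4$. But (22) gives one of modulus at least $\eta/1.01$, a contradiction. □

We can now prove the main result.

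**Theorem 1.** *Let $(x^0,s^0)\in\mathcal F^0$, $w>0$ and $\varepsilon\in(0,1/4]$. The algorithm keeps all iterates strictly feasible and returns a point satisfying (1). Its number of iterations obeys each of the following bounds.*

*(a) For every factorization (4) and every $\kappa$ satisfying (5),*
$$O\Big(\sqrt n\,N^2\log(N\kappa\chi)+n\log\log\frac1\varepsilon\Big).$$
*For $p\le n$, the first term is $O(n^{2.5}\log(n\kappa\chi))$.*

*(b) For all data, $2^{O(n)}+O(n\log\log(1/\varepsilon))$.*

*(c) $O(\sqrt n\log(2\rho)+\log\log(1/\varepsilon))$, where $\rho$ is the ratio of the largest to the smallest entry of $(x^0s^0,w)$.*

**Proof.** Lemma 3 gives correctness and the cost of Step 3. It also shows that each phase has $O(\log(2\rho))$ rounds. Each round has $O(\sqrt n)$ iterations, which proves (c).

For (a), fix a phase and take the first cover in Lemma 4. Every round but the last changes $\log t$ by at least 1, always in the same direction. So $O(N^2\log(N\kappa\chi))$ rounds start inside the cover. These rounds and the last one take $O(\sqrt n\,N^2\log(N\kappa\chi))$ iterations.

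The complement of the cover consists of at most $9N^2+1$ regular intervals. By Lemma 7, every remaining round has two iterations, and it either leaves its interval or satisfies (21). Each interval is left at most once.

To count the rounds satisfying (21) for a fixed $i$, put $\theta=t/(\zeta v_i^*)$. This quantity decreases throughout the descent. At the start of such a round, $i\notin I\cup F$ gives $\eta\varepsilon/2<\theta<1$. The round replaces $\theta$ by at most $\min\{\theta/2,\theta^2\}$. Hence there are $O(\log\log(n/\varepsilon))$ such rounds for each $i$. Summing over $i$ proves (a), since $n\log\log(n/\varepsilon)=O(n\log n+n\log\log(1/\varepsilon))$.

For (b), choose a factorization with $p\le n$ and $\chi=1$, and use the second cover in Lemma 4 in the same count. □

The theorem applies as follows to the stopping rule of [4] and to the distance from the weighted center.

**Corollary 1.** *Fix a factorization (4) with $p\le n$, a start in $\mathcal F^0$, a vector $w^0>0$ and $\tau\in(0,1/4]$.*

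*(i) In $O(n^{2.5}\log(n\kappa\chi))$ iterations one obtains a positive multiple $w$ of $w^0$ and $(x,s)\in\mathcal F^0$ with*
$$\max\{\|\sqrt w-\sqrt{xs}\|,\ \|w\|,\ x^Ts\}\le\tau.$$

*(ii) For $w=w^0$, in*
$$O\Big(n^{2.5}\log(n\kappa\chi)+n\log\log\frac{\|w\|_1}{\tau\min w}\Big)$$
*iterations one obtains $(x,s)\in\mathcal F^0$ with $\|\sqrt w-\sqrt{xs}\|\le\tau\min\sqrt w$. All entries of $\sqrt{x/x(w)}$ and $\sqrt{s/s(w)}$ are then within $2\tau$ of 1.*

**Proof.** Condition (1) implies $\|\sqrt w-\sqrt{xs}\|\le\varepsilon\sqrt{\|w\|_1}$. For (i), scale $w^0$ so that $\|w\|_1=\tau^2$, and take $\varepsilon=1/4$. For (ii), take $\varepsilon=\tau\sqrt{\min w/\|w\|_1}$.

For the last claim, use the identity in (15) with the weighted center in place of $(x^*,s^*)$. It shows that $\sqrt{x_is_i(w)}$ and $\sqrt{x_i(w)s_i}$ are within $2\|v-\sqrt w\|$ of $\sqrt{w_i}$. Now divide by $\sqrt{w_i}$. □

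## 6. Examples

The examples below are analytical. No numerical experiments were carried out.

**Example 1 (the condition numbers).** Let $\kappa_A$ be a constant for which (5) holds with $\ker A$ in place of $V$.

If $Q$ is diagonal, let $B$ consist of the nonzero rows of $Q^{1/2}$. The extra coordinates of $V$ are then multiples of the original ones, so we may take $\kappa=\kappa_A$ and $\chi=1$. If $A$ is also totally unimodular, then $\kappa_A=1$, and the bound becomes
$$O\big(n^{2.5}\log n+n\log\log(1/\varepsilon)\big)$$
for all $b$, $c$, $w$, all diagonal $Q$ and all strictly feasible starts.

If $Q$ is positive definite, let $B$ be $\sqrt{\lambda_{\min}(Q)}$ times the identity. Then $\kappa=\kappa_A$, and $\chi$ is the spectral condition number of $Q$.

**Example 2 (short steps alone depend on the weights).** Consider a Newton step with $\|\omega-v\|\le\frac12\min\omega$. By Lemma 1, $\|v'-v\|\le\frac34\min\omega$, and all entries of $v$ and $v'$ are at least $\frac12\min\omega$. So $\log(xs)$ moves by $O(1)$ in the Euclidean norm. On every instance, a method using only such steps needs $\Omega(\|\log(xs/(x^0s^0))\|)$ of them to reach $(x,s)$, whatever targets it chooses.

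**Example 3 (the double logarithm).** Take $Q=0$, $A=(1,1,1)$, $b=1$, $c=(0,1,2)^T$, $w=e$ and a rational start. The weighted center has $s=(\lambda,\lambda+1,\lambda+2)^T$, where $\lambda$ is a root of the irreducible cubic $\lambda^3-4\lambda-2$. Condition (1) implies $|s_1-\lambda|=O(\varepsilon)$.

Consider a method that uses arithmetic operations, square roots and finitely many rational constants, and that uses $\varepsilon$ only in comparisons, as ours does. After $k$ operations, its output $s_1$ has degree dividing $2^k$ and logarithmic Weil height $O(2^k)$. Hence $s_1\ne\lambda$, and Liouville's inequality gives $|s_1-\lambda|\ge\exp(-O(4^k))$. Such a method therefore needs $k=\Omega(\log\log(1/\varepsilon))$ operations.

## 7. Concluding Remarks

Adding a long step to the square-root full-Newton method gives an iteration bound for weighted CQP that is independent of the weights and of the starting point. For fixed $n$, the bound is uniform over all data, and its dependence on the accuracy is optimal in the model of Example 3.

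Independence of the weights refers to the relative error (1) in the products. Approximating the coordinates of the weighted center adds a double logarithm of the weight ratio to our bound. We make no claim about bit complexity or about the optimality of the exponent $2.5$.
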